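\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\corr}{corr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
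\newtheorem{definition}[theorem]{Definition}
\newtheorem{thmi}[theorem]{Theorem (Informal)}

\title{The Cost of Privately Drawing from a Fair Lottery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reductions for fair optimization return a lottery over decisions, and a lottery is used by drawing from it. We determine how much data is needed when only the draws must be differentially private. Consider the \emph{constrained group-objective optimization} problem of Alabi (2019) with $K$ losses, $2^d$ decisions, accuracy $\alpha$, and $R\le K$ released draws. We show that its sample complexity under $(\eps,\delta)$-differential privacy is
\[
\tilde\Theta\left(\frac{\sqrt{Kd\,(K+Rd)}}{\eps\alpha}\right).
\]
This is $\sqrt{R+K/d}$ times the cost of one unconstrained linear optimization.

The main lower bound is the term $K\sqrt d/(\eps\alpha)$. It holds for a \emph{single} released decision, under a constraint that does not depend on the data. This term also separates notions of privacy: up to logarithmic factors it is necessary under a bound on the R\'enyi divergence of any fixed order above $1$, yet it disappears under a bound on the Kullback--Leibler divergence. When $K\le d$, one draw costs no more than unconstrained optimization, even with pure differential privacy.
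\end{abstract}

\tableofcontents

\section{Introduction}

Group fairness constraints are computed from sensitive data, so a model that meets them may reveal that data. The reductions approach~\cite{Agarwal,AIK} meets such constraints by solving a sequence of linear problems and mixing the answers. Alabi~\cite{Alabi} asked what it costs to make this approach differentially private. For $K$ losses and a class of VC dimension $d$, he gave sample complexity bounds of $\tilde O(Kd/(\eps\alpha^2))$ for exponential sampling and $\tilde O(K^4d/(\eps\alpha^3))$ for an iterative reduction. His lower bounds, for a $K$-dimensional decision set, are $\Omega(K/(\eps\alpha))$ for pure privacy and $\Omega(\sqrt K/(\eps\alpha))$ for approximate privacy. In those hard instances the constraint restates the objective, so they do not measure what constraints add.

Two features of that work lead to our question. First, its reduction returns a lottery, namely a uniformly random iterate. A curator who needs one decision, or a few, can draw them and keep the lottery secret. Second, it defines private optimizers through divergence bounds (max, smoothed max, and R\'enyi) and proposes general $f$-divergences as an extension.
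\emph{How far can the sample complexity fall if only the drawn decisions are protected, and does the answer depend on the divergence?}

\paragraph{Notation Setup}
Let $\calC$ be a set of at most $2^d$ decisions, where $d\ge1$. A decision $c$ has a loss vector $\ell(c,z)\in[0,1]^K$ on a row $z$, and $\ell(c,D)$ is its average over the $n$ rows of a dataset $D$. A \emph{lottery} is a distribution $p$ on $\calC$, with loss $\ell(p,D)=\E_{c\sim p}\,\ell(c,D)$. The objective $f$ and the constraint $g$ are convex functions on $[0,1]^K$ that are $1$-Lipschitz in the Euclidean norm. We call $(\calC,\ell,f,g)$ an \emph{instance}. A dataset is \emph{feasible} if some lottery has $g(\ell(p,D))\le0$. In that case $\OPT(D)$ is the least value of $f(\ell(p,D))$ over such lotteries.

\paragraph{Definitions}
The accuracy requirement is that of~\cite{Alabi}, for a decision set closed under randomization.

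\begin{definition}[Constrained Group-Objective Optimization]
A lottery $p$ is an \textbf{$\alpha$-solution} for a feasible dataset $D$ if
\[
f(\ell(p,D))\le\OPT(D)+\alpha,\qquad g(\ell(p,D))\le\alpha .
\]
An algorithm is \textbf{$\alpha$-accurate} if, on every feasible dataset of size $n$, it returns an $\alpha$-solution with probability at least $9/10$.
\end{definition}

\begin{definition}[$R$-Draw Release]
The \textbf{$R$-draw release} of an algorithm runs it once and outputs $R$ independent draws from the returned lottery, and nothing else.
\end{definition}

We require privacy of the release, on all datasets. If the lottery itself is private then so is every release, by post-processing. Our lower bounds therefore also apply to algorithms that publish the lottery. Our upper bounds are for the release only.

\subsection{Summary of Results}

The baseline is a single linear optimization, for which $\Theta(\sqrt K d/(\eps\alpha))$ rows are necessary and sufficient. The factor $\sqrt K$ appears because one row can move a loss vector by $\sqrt K/n$. Throughout this summary, $d\ge2\log_2K$, $\eps\le1$, $\delta\le\eps/(100K)$, and $\alpha$ is below an absolute constant. The notation $\tilde\Theta$ hides logarithms of $K$, $1/\alpha$ and $1/\delta$.

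\begin{thmi}[Theorems~\ref{thm:upper} and~\ref{thm:lower}]
For $1\le R\le K$, the worst-case sample complexity of $\alpha$-accurate algorithms with an $(\eps,\delta)$-differentially private $R$-draw release is
\[
\tilde\Theta\left(\frac{\sqrt K\,d}{\eps\alpha}\cdot\sqrt{R+\frac Kd}\right).
\]
The lower bound loses no logarithmic factor.
\end{thmi}

So when $K\gg d$, the first draw is already expensive, and up to logarithms the next $K/d$ draws are free. Taking $R=K$ gives a lower bound of $\Omega(Kd/(\eps\alpha))$ for publishing the lottery.

\begin{thmi}[Theorems~\ref{thm:upper} and~\ref{thm:lower}]
If $K+\ln(1/\alpha)\le d$, one draw with pure $\eps$-differential privacy has sample complexity $\Theta(\sqrt K d/(\eps\alpha))$.
\end{thmi}

This corresponds to the regime of~\cite{Alabi}, where the losses are fewer than the parameters. There the constraints cost only a constant factor.

\begin{thmi}[Theorem~\ref{thm:div}]
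Fix $\phi>1$ and let $C_\phi\log K\le d\le K$. Require that one draw have divergence at most $1$ between neighboring datasets. For the Kullback--Leibler divergence, $\tilde O(\sqrt K d/\alpha)$ rows suffice. For the R\'enyi divergence of order $\phi$, the sample complexity is $\tilde\Theta(K\sqrt d/\alpha)$.
\end{thmi}

For polylogarithmic $d$, the dependence on $K$ thus jumps from $\sqrt K$ to $K$ as soon as the order exceeds $1$. All our results are statistical. The algorithms enumerate $\calC$, and we do not claim that they are oracle-efficient.

\subsection{Techniques}

\textbf{A constraint that decodes.} The dataset of our main lower bound hides a sign matrix $B$ with about $K/d$ rows and about $d$ columns. The objective rewards a decision for agreeing with one row of the Hadamard transform of $B$. Each person has little influence on such a row, so the objective alone is cheap to optimize. We give every decision a second component, which the objective ignores. A public constraint ties the expectations of the two components together through the inverse transform. As a result, the second component of a single draw must nearly equal a row of $B$ itself.

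\textbf{Averaging over multipliers.} Our lottery is the exponential mechanism, averaged over a weight vector $\theta$ drawn from a Gibbs distribution on the dual problem. A typical $\theta$ may violate the constraint, but the violations cancel on average. At inverse temperature $\eta\approx K/d$, the Fisher information that $\theta$ carries about a row is at most about $\eta$ times that of one exponential mechanism. We show that a draw inherits only a $1/\eta$ share of this bound. The factor $\sqrt\eta$ then affects the tail of the privacy loss but not its variance, which is why $K/d$ and $R$ add.

\subsection{Applications}

\subsubsection{Case Study: Equalized Odds}

Suppose that features and binary labels are public, and that each person's attribute $a\in\calA$ is private~\cite{Jagielski}. Let $\mathcal H$ be a class of classifiers that do not read the attribute. A lottery satisfies $\gamma$-equalized odds if the false positive rates of any two groups differ by at most $\gamma$, and likewise the true positive rates.

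\begin{corollary}
Let $\alpha,\eps,q\in(0,1]$ and $n\ge C\,(\VC(\mathcal H)\ln(n+1)+|\calA|+\ln(1/\alpha))/(q\eps\alpha)$. There is an algorithm whose one-draw release is $\eps$-differentially private in the attributes, with the following guarantee. Suppose every attribute--label pair occurs at least $qn$ times and some lottery satisfies $\gamma$-equalized odds. Then, with probability at least $9/10$, the algorithm's lottery satisfies $(\gamma+\alpha)$-equalized odds, and its error is within $\alpha$ of the best $\gamma$-equalized odds lottery.
\end{corollary}

\begin{proof}
Let $\calC$ contain one classifier for each labelling of the public features, so $|\calC|\le(n+1)^{\VC(\mathcal H)}$ by Sauer's Lemma. Let $f$ be one coordinate, holding the error. For each pair $(a,y)$, occurring $n_{ay}$ times, let coordinate $x_{ay}$ be its number of positive predictions divided by $\max(n_{ay},qn)$. Changing one attribute moves two coordinates, each by at most $1/(qn)$. Take $g=\frac12(\max_{a,a',y}|x_{ay}-x_{a'y}|-\gamma)$, and apply Theorem~\ref{thm:upper}(1) with $\Delta=\sqrt2/(qn)$ and accuracy $\alpha/2$.
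\end{proof}

Fairness here is a property of the lottery. The drawn classifier need not be fair on its own.

\section{Related Work}

\textbf{Private Fair Optimization}: The closest work is~\cite{Alabi}, which builds on~\cite{AIK} and adapts the lower bounds of~\cite{BST}. Jagielski et al.~\cite{Jagielski} publish an equalized odds lottery with a privacy error term of order $n^{-1/2}$, and Hsu et al.~\cite{Hsu} publish solutions of low-sensitivity linear programs. Later work treats rate constraints by gradient descent-ascent~\cite{Yaghini} and demographic disparity in federated nonparametric classification~\cite{XueYu}. Fairness on average over a private mechanism's coins has been studied for two groups~\cite{Khalili,Ghoukasian}. We know of no earlier bounds, tight in the number of constraints, for releasing draws.

\textbf{Private Sampling}: The idea that samples or predictions can be cheaper than a model appears in~\cite{DworkFeldman,RSSS}. Square-root dependence on the number of samples arises in the multi-sampling problems of~\cite{CheuNayak,Zare}. Those samplers imitate the data distribution. Our target is any approximate solution of a convex program, and the exact solution may change abruptly with one row.

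\textbf{Lower Bounds}: We use reconstruction attacks~\cite{DinurNissim} based on Hadamard matrices, as in~\cite{DworkYekhanin}. Our $\sqrt R\,d$ term parallels the bound of Steinke and Ullman~\cite{SteinkeUllman} for selecting $R$ of $2^d$ items, and should be seen as its counterpart in this model. The term $K\sqrt d$ is of a different kind, since only one item is released. By Theorem~\ref{thm:div}, it cannot follow from a Kullback--Leibler bound alone.

\textbf{Analytic Tools}: Our lottery is a smoothed relative of the barycentric coordinates built from dual cones~\cite{Warren}. Its accuracy proof resembles the analysis of annealing in~\cite{KalaiVempala}. Functional inequalities were used to prove privacy of Gibbs distributions in, for example,~\cite{GLL}. We also borrow the passage from a Poincar\'e inequality to exponential tails~\cite{GromovMilman}, the differentiation of a norm in its exponent~\cite{Gross}, and the stability argument for regularized minimizers~\cite{BousquetElisseeff}.

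\section{Preliminaries and Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $C$ denotes a large absolute constant, which may change between statements.

\subsection{Differential Privacy}

Datasets are \emph{neighbors} if they differ in one row. A mechanism is $(\eps,\delta)$-differentially private if its output laws $P,Q$ on neighbors satisfy $P(E)\le e^\eps Q(E)+\delta$ for all events $E$. The R\'enyi divergence of order $\phi>1$ is $D_\phi(P\Vert Q)=\frac1{\phi-1}\ln\sum_xP(x)^\phi Q(x)^{1-\phi}$. Its limit as $\phi\to1$ is $\KL(P\Vert Q)$.

\begin{lemma}[Standard Facts~\cite{McSherryTalwar,DworkRoth,Mironov}]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item Given $M$ scores of sensitivity $\Delta$, the $\eps$-differentially private exponential mechanism selects a score within $(2\Delta/\eps)\ln(10M)$ of the minimum, with probability at least $9/10$.
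\item On datasets that differ in $k\le1/\eps$ rows, an $(\eps,\delta)$-differentially private mechanism satisfies $P(E)\le e\,Q(E)+3k\delta$.
\item Under adaptive composition the parameters $(\eps,\delta)$ add, as do bounds on $D_\phi$ and on $\KL$. The divergence $D_\phi$ is non-decreasing in $\phi$, and is at most $\eps$ under $\eps$-differential privacy.
\item If $D_\phi(P\Vert Q)\le x$, then for every event $E$ and every $\delta\in(0,1)$,
\[
P(E)\le(e^xQ(E))^{1-1/\phi},\qquad P(E)\le e^{x+\ln(1/\delta)/(\phi-1)}Q(E)+\delta .
\]
\end{enumerate}
\end{lemma}

Our algorithms use only the sensitivity bound
\begin{equation}\label{eq:sens}
\norm{\ell(c,D)-\ell(c,D')}\le\Delta\quad\text{for all $c\in\calC$ and all neighbors $D,D'$}.
\end{equation}
They apply to any losses in $[0,1]^K$ that satisfy it. For averages we may take $\Delta=\sqrt K/n$.

\subsection{Convexity}

\begin{lemma}[Brascamp--Lieb Inequality]\label{lem:bl}
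Let $V$ be smooth and strongly convex on $\reals^K$, and let $\psi$ be convex and Lipschitz. Let $\mu$ have density proportional to $e^{-V-\psi}$ on a closed ball $\Theta$. Then every smooth $\chi$ satisfies
$\Var_\mu\chi\le\E_\mu[\nabla\chi^\top(\nabla^2V)^{-1}\nabla\chi]$.
\end{lemma}

\begin{proof}
For $\psi=0$ on all of $\reals^K$, this is Theorem 4.1 of~\cite{BrascampLieb}. In general, we may assume that $\chi$ has compact support. Apply that theorem to $V+\psi_j$, where $\psi_j$ is a mollification at scale $j^{-2}$ of $\psi+j\dist(\cdot,\Theta)$. Use $\nabla^2\psi_j\succeq0$, and let $j\to\infty$ by dominated convergence.
\end{proof}

\section{Constrained Group-Objective Optimization via Level Sets}

The algorithms of~\cite{Alabi} weight the constraint by about $\sqrt K/\alpha$, which inflates the sensitivity. We avoid this by privately choosing a target set. Assume that $\mathcal G=\{x\in[0,1]^K:g(x)\le0\}$ is non-empty, since otherwise no dataset is feasible. For a non-empty compact convex set $T$, put
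\[
r(T,D)=\min_p\dist(\ell(p,D),T).
\]

\begin{lemma}\label{lem:level}
Let $\alpha,\eps\in(0,1]$ and $1/\Delta\ge C\ln(eK/\alpha)/(\eps\alpha)$. There is an $(\eps/2)$-differentially private choice of a non-empty compact convex set $T$ with the following property. For feasible $D$, with probability at least $9/10$, every lottery $p$ with
\begin{equation}\label{eq:goal}
\dist(\ell(p,D),T)\le r(T,D)+\alpha/4
\end{equation}
is an $\alpha$-solution.
\end{lemma}

\begin{proof}
For $0\le i\le\lceil2\sqrt K/\alpha\rceil$, let $v_i=\min_{\mathcal G}f+i\alpha/2$ and $T_i=\{x\in\mathcal G:f(x)\le v_i\}$. Put $r_i=r(T_i,D)$ and $r_{-1}=\infty$. Run the exponential mechanism with parameter $\eps/2$ on the scores
\[
u_i=\max\{r_i-\alpha/8,\ \alpha/8-r_{i-1}\},
\]
which have sensitivity $\Delta$, and return the selected $T_i$.

Let $D$ be feasible. Then $r_i=0$ whenever $v_i\ge\OPT(D)$, which includes the last index. The first index with $r_i\le\alpha/8$ has $u_i\le0$. So with probability at least $9/10$, the selected index has $u_i<\alpha/8$. This means that $r_i<\alpha/4$ and $r_{i-1}>0$, and the latter gives $v_i\le\OPT(D)+\alpha/2$. Under~\eqref{eq:goal}, the vector $\ell(p,D)$ is within $\alpha/2$ of $T_i$. The claim follows because $f$ and $g$ are $1$-Lipschitz.
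\end{proof}

\section{Algorithms for Private Draws}\label{sec:algs}

Fix a target $T$, a radius $\rho>0$ and a parameter $\eta\ge1$. Write $a_c=\ell(c,D)$, $a(p)=\sum_cp(c)a_c$, and $\Theta=\{\theta\in\reals^K:\norm\theta\le\rho\}$. Define
\[
\Lambda(\theta)=\ln\Big(\frac1{|\calC|}\sum_ce^{\ip{\theta,a_c}}\Big),\qquad
\psi(\theta)=\max_{y\in T}\ip{-\theta,y},\qquad
F(\theta)=\Lambda(\theta)+\psi(\theta)+\frac{\norm\theta^2}{2\rho^2}.
\]
Let $\pi_\theta$ be the lottery proportional to $e^{\ip{\theta,a_c}}$, and let $\mu$ have density proportional to $e^{-\eta F}$ on $\Theta$. For $\eta=\infty$, let $\mu$ be the point mass at the minimizer of $F$ on $\Theta$. Throughout, $\sigma=\rho\Delta$.

\begin{algorithm}[ht]
\KwIn{$\calC,\ell,f,g,D,\alpha,\eps$, and $\eta\in[1,\infty]$}
Choose $T$ by Lemma~\ref{lem:level}\;
Set $\rho=4(d+1+K/\eta)/\alpha$\;
\Return the lottery $p=\int\pi_\theta\,\mu(d\theta)$\;
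\caption{Exponential sampling with averaged multipliers.}\label{alg:main}
\end{algorithm}

Given $T$, the lottery is a deterministic function of $D$. Each draw from it uses a fresh $\theta\sim\mu$.

\begin{theorem}\label{thm:upper}
Let $\alpha,\eps\in(0,1]$ and $\delta\in(0,1)$, and assume~\eqref{eq:sens}. In each case below, Algorithm~\ref{alg:main} is $\alpha$-accurate.
\begin{enumerate}
\item With $\eta=1$, its one-draw release is $\eps$-differentially private if
\[
\frac1\Delta\ge\frac{C}{\eps\alpha}\Big(d+K+\ln\frac1\alpha\Big).
\]
\item With $\eta=\max(1,K/d)$, its $R$-draw release is $(\eps,\delta)$-differentially private if
\[
\frac1\Delta\ge\frac{C}{\eps\alpha}\Big(\sqrt{d(K+Rd)}\,\ln(eK)\ln\frac e\delta+\ln\frac1\alpha\Big).
\]
\end{enumerate}
For average losses, the left-hand sides equal $n/\sqrt K$.
\end{theorem}

\subsection{Accuracy}

By Lemma~\ref{lem:level}, the next lemma proves accuracy in both cases.

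\begin{lemma}\label{lem:acc}
For every $\eta\in[1,\infty]$, the returned lottery satisfies~\eqref{eq:goal}.
\end{lemma}

\begin{proof}
Let $r=r(T,D)$ be attained by a point $x$ in the convex hull of the $a_c$ and a point $y\in T$. Then $\Lambda(\theta)\ge\ip{\theta,x}-d$ and $\psi(\theta)\ge-\ip{\theta,y}$. Hence $F\ge-d-\rho r$ on $\Theta$, while $F(0)=0$.

Suppose that $\eta<\infty$. The convex function $F$ is Lipschitz on $\Theta$, and almost everywhere
\[
\nabla F(\theta)=a(\pi_\theta)-y(\theta)+\theta/\rho^2\quad\text{for some }y(\theta)\in T.
\]
For $u\in\Theta$ and $t\in[0,1)$, the map $\theta\mapsto(1-t)\theta+tu$ sends $\Theta$ into itself. Therefore
\[
\int_\Theta e^{-\eta F((1-t)\theta+tu)}\,d\theta\le(1-t)^{-K}\int_\Theta e^{-\eta F(\theta)}\,d\theta,
\]
with equality at $t=0$. Taking right derivatives at $0$, by dominated convergence, gives
\begin{equation}\label{eq:stein}
\E_\mu\ip{\nabla F(\theta),\theta-u}\le K/\eta\qquad\text{for all }u\in\Theta.
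\end{equation}
For $\eta=\infty$, inequality~\eqref{eq:stein} is the first-order optimality condition, with $\nabla F$ a suitable subgradient of the same form.

By convexity, $\ip{\nabla F(\theta),\theta}\ge F(\theta)-F(0)\ge-d-\rho r$. Substituting this in~\eqref{eq:stein} and maximizing over $u$ gives $\norm{\E_\mu\nabla F}\le r+(d+K/\eta)/\rho$. Finally, $\E_\mu\nabla F=a(p)-\E_\mu y(\theta)+\E_\mu\theta/\rho^2$, where $\E_\mu y(\theta)\in T$ and the last term has norm at most $1/\rho$. So $\dist(a(p),T)\le r+(d+1+K/\eta)/\rho=r+\alpha/4$.
\end{proof}

\subsection{$(\eps,0)$ Guarantee}

\begin{proof}[Proof of privacy in Theorem~\ref{thm:upper}(1)]
Fix $T$. Between neighbors, $\ip{\theta,a_c}$ and $\Lambda(\theta)$ change by at most $\sigma$ on $\Theta$. So $\pi_\theta(c)$ and the density of $\mu$ each change by a factor of at most $e^{2\sigma}$, and $p(c)$ changes by a factor of at most $e^{4\sigma}$. The hypothesis gives $4\sigma\le\eps/2$. Compose with the choice of $T$.
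\end{proof}

\subsection{$(\eps,\delta)$ Guarantee}

In the following bound, $\eta$ limits the range of orders but does not enter the divergence.

\begin{prop}\label{prop:renyi}
Fix $T$ and $\eta\in[1,\infty)$, and let $p,p'$ be the lotteries for two neighbors. Then
\[
D_\phi(p'\Vert p)\le68\,\phi\sigma^2\qquad\text{whenever}\qquad2\le\phi\le\frac1{4\sigma\sqrt\eta\,\ln(e^2\eta)}.
\]
\end{prop}

\begin{proof}[Proof of privacy in Theorem~\ref{thm:upper}(2)]
Let $\phi=1+4\ln(e/\delta)/\eps$. We have $\sigma\le12d\Delta/\alpha$, $\eta\le K$, and $d\sqrt\eta\le\sqrt{d(K+d)}$. The hypothesis therefore places $\phi$ in the range of Proposition~\ref{prop:renyi}, and gives $68R\phi\sigma^2\le\eps/4$. For fixed $T$, the $R$ draws thus have R\'enyi divergence at most $\eps/4$. By Lemma~\ref{lem:facts}(4) they are $(\eps/2,\delta)$-differentially private. Compose with the choice of $T$.
\end{proof}

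To prove the proposition, interpolate between the neighbors by setting $a_c=(1-\tau)\ell(c,D)+\tau\ell(c,D')$ for $\tau\in[0,1]$. The resulting lottery $p_\tau$ is positive and smooth in $\tau$. Its \emph{score} is $S_\tau(c)=\partial_\tau\ln p_\tau(c)$. The proposition follows at once from the next two lemmas.

\begin{lemma}\label{lem:score}
For every $\tau$ and $|t|\le1/(4\sigma\sqrt\eta\ln(e^2\eta))$, we have $\E_{p_\tau}e^{tS_\tau}\le e^{34\sigma^2t^2}$.
\end{lemma}

\begin{proof}
Fix $\tau$, and take expectations over $\theta\sim\mu$ and $c\sim\pi_\theta$. A subscript $\theta$ denotes conditioning on $\theta$. Let $\dot a_c=\ell(c,D')-\ell(c,D)$, $\xi=\ip{\theta,\dot a_c}$, and $\bar\xi(\theta)=\E_\theta\xi$. Then $|\xi|\le\sigma$. The derivative in $\tau$ of the joint log-density of $(\theta,c)$ is $A_1+A_2$, where
\[
A_1=\xi-\bar\xi(\theta),\qquad A_2=-\eta\,\big(\bar\xi(\theta)-\E\bar\xi\big).
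\]
Hence $S(c)=\E[A_1+A_2\mid c]$. Both terms have mean zero. Also $|A_1|\le2\sigma$ and $\E A_1^2\le\sigma^2$.

\emph{A Poincar\'e inequality.} Let $H(\theta)=\Cov_\theta(a_c)+\rho^{-2}I$, which is the Hessian of $F-\psi$. Put $\norm z_*^2=z^\top H(\theta)^{-1}z$. Lemma~\ref{lem:bl} gives
\begin{equation}\label{eq:poincare}
\Var_\mu\chi\le\eta^{-1}\,\E\norm{\nabla\chi}_*^2 .
\end{equation}
For every vector $z$ and every function $b$ on $\calC$,
\begin{equation}\label{eq:dual}
\norm z_*\le\rho\norm z,\qquad\norm{\Cov_\theta(a_c,b(c))}_*^2\le\Var_\theta b.
\end{equation}
The second bound holds because $\Cov_\theta(\ip{u,a_c},b)^2\le u^\top Hu\cdot\Var_\theta b$ for all $u$. Since $\nabla\bar\xi=\E_\theta\dot a_c+\Cov_\theta(a_c,\xi)$, we obtain $\norm{\nabla\bar\xi}_*\le2\sigma$. Thus $\norm{\nabla A_2}_*\le2\eta\sigma$ and $\E A_2^2\le4\eta\sigma^2$.

\emph{Variance.} Let $b(c)=\E[A_2\mid c]$ and $\bar b(\theta)=\E_\theta b$. Then $\nabla\bar b=\Cov_\theta(a_c,b)$, so~\eqref{eq:poincare} and~\eqref{eq:dual} give $\Var\bar b\le\E b^2/\eta$. Therefore
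\[
\E b^2=\E[A_2\,b]=\Cov(A_2,\bar b)\le\sqrt{4\eta\sigma^2}\cdot\sqrt{\E b^2/\eta}.
\]
The factor $\eta$ cancels, and $\E b^2\le4\sigma^2$. It follows that $\E S^2\le9\sigma^2$.

\emph{Tails.} Let $M(t)=\E e^{tA_2}$ and $t_0=1/(2\sigma\sqrt\eta)$. Applying~\eqref{eq:poincare} to $e^{tA_2/2}$ gives
\[
M(t)-M(t/2)^2\le t^2\eta\sigma^2M(t).
\]
For $|t|\le t_0$ this implies $\ln M(t)\le2\ln M(t/2)+2t^2\eta\sigma^2$. Since $2^j\ln M(t/2^j)\to t\,\E A_2=0$, iteration gives $\ln M(t)\le4t^2\eta\sigma^2\le1$. As $t_0|A_1|\le1$, Jensen's inequality yields $\E e^{t_0|S|}\le2e^2$. Using $x^2\le8e^{x/2}$ for $x\ge0$, we get
\[
\E\big[S^2e^{t_0|S|/2}\big]\le64e^2\eta\sigma^2\le9\sigma^2(e^2\eta)^2.
\]

\emph{Combining the two.} Let $\lambda=\ln(e^2\eta)\ge2$ and $|t|\le t_0/(2\lambda)$. By H\"older's inequality,
\[
\E\big[S^2e^{|tS|}\big]\le(\E S^2)^{1-1/\lambda}\big(\E[S^2e^{t_0|S|/2}]\big)^{1/\lambda}\le9e^2\sigma^2\le68\sigma^2.
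\]
Now use $e^y\le1+y+\frac12y^2e^{|y|}$ and $\E S=0$.
\end{proof}

\begin{lemma}
Let $\phi\ge2$. If $\E_{p_\tau}e^{tS_\tau}\le e^{vt^2}$ for all $\tau\in[0,1]$ and $0\le t\le\phi$, then $D_\phi(p_1\Vert p_0)\le2\phi v$.
\end{lemma}

\begin{proof}
Let $t=1/\ln\frac\phi{\phi-1}\le\phi$ and $\beta=\beta(\tau)=e^{(1-\tau)/t}$. Thus $\beta(0)=\phi/(\phi-1)$, $\beta(1)=1$, and $\beta'=-\beta/t$. Put $\chi=(p_1/p_0)^{\phi-1}$ and $\Psi(\tau)=\beta^{-1}\ln\E_{p_\tau}\chi^\beta$. Let $\nu_\tau$ be the distribution proportional to $\chi^\beta p_\tau$. Differentiating gives
\[
\Psi'(\tau)=\frac{t\,\E_{\nu_\tau}S_\tau-\KL(\nu_\tau\Vert p_\tau)}{t\beta}\le\frac{\ln\E_{p_\tau}e^{tS_\tau}}{t\beta}\le\frac{vt}\beta,
\]
where the first inequality is the variational formula for relative entropy. Since $\int_0^1d\tau/\beta=t/\phi$, we have $\Psi(1)-\Psi(0)\le v\phi$. With $I=\sum_cp_1(c)^\phi p_0(c)^{1-\phi}$, we have $\Psi(1)=\ln I$ and $\Psi(0)=(1-1/\phi)\ln I$. Hence $\ln I\le v\phi^2\le2\phi v(\phi-1)$.
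\end{proof}

\section{Lower Bounds for Private Draws}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $K\ge4$, $d\ge2\log_2K$, $R,n\ge1$, $\eps\in(0,1]$, and $0\le\delta\le\eps/(100K)$. There is an instance with $K$ losses and at most $2^d$ decisions on which every $\alpha$-accurate algorithm with an $(\eps,\delta)$-differentially private $R$-draw release has
\[
\alpha\ge c_0\min\left\{1,\ \frac{\sqrt{Kd\,\big(K+\min(R,K)\,d\big)}}{\eps n}\right\}.
\]
In this instance $f$ is linear and the value of the constraint does not depend on the data. The bound holds even if only one bit of each row is private.
\end{theorem}

We use two instances, which share their datasets and objective. Fix positive integers $m,w,k$, where $m$ is a power of two and $kmw\le n$. Let $W$ be the symmetric $m\times m$ Sylvester--Hadamard matrix. Its entries are $\pm1$, and $U=W/\sqrt m$ satisfies $U^2=I$.

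A row is either blank or a triple $(j,i,b)\in[m]\times[w]\times\{\pm1\}$. For $B\in\{\pm1\}^{m\times w}$, the dataset $D_B$ holds $k$ copies of each $(j,i,B_{ji})$, in fixed positions, and is blank elsewhere. We write $B_j$ for row $j$ of $B$.

Every decision includes a block $J\in[m]$ and a vector $\bt\in\{\pm1\}^w$. Its \emph{payoff} is $bW_{jJ}\bt_i$ on the row $(j,i,b)$, and $0$ on a blank row. The first $K_1=\lceil K/2\rceil$ losses all equal $(1-\text{payoff})/2$, and $f$ is their sum divided by $\sqrt{K_1}$. For a lottery $p$, define
\[
X_p=\E_p\big[We_J\bt^\top\big]\in[-1,1]^{m\times w},\qquad V_B(p)=\frac{\ip{B,X_p}}{w\sqrt m},
\]
where $e_J$ is a standard basis vector. Then
\begin{equation}\label{eq:obj}
f(\ell(p,D_B))=\frac{\sqrt{K_1}}2\Big(1-\frac{kw\sqrt m}{n}\,V_B(p)\Big).
\end{equation}
So if $p$ is an $\alpha$-solution for $D_B$ and $p^*$ satisfies the constraint exactly, then
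\begin{equation}\label{eq:zeta}
V_B(p)\ge V_B(p^*)-\zeta,\qquad\text{where }\zeta=\frac{3\alpha n}{kw\sqrt{Km}}.
\end{equation}
The remaining losses encode the constraint and do not depend on the row. Unused losses are $0$. From now on $B$ is uniformly random.

\subsection{One-Draw Lower Bound}

Assume that $4mw\le K$. In \textbf{Instance I}, a decision is a triple $(J,\bt,\bs)$ with $\bs\in\{\pm1\}^w$. We use $2mw$ losses to hold the entries of $We_J\bt^\top$ and $We_J\bs^\top$, mapped to $[0,1]$ by $x\mapsto(1+x)/2$. The loss vector of a lottery then determines $X_p$ and $Y_p=\E_p[We_J\bs^\top]$. With $\kappa=1/500$, the constraint is
\[
g=\frac14\Big(\norm{X-\kappa UY}-\frac{\kappa\sqrt w}{100}\Big).
\]
This is convex in the losses, with Lipschitz constant at most $\frac12\sqrt{1+\kappa^2}\le1$. The uniform lottery has $X=Y=0$, so every dataset is feasible.

\begin{lemma}\label{lem:decode}
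Suppose that $\alpha,\zeta\le10^{-6}$. Let $(J,\bt,\bs)$ be one draw from an $\alpha$-accurate algorithm for Instance I, run on $D_B$. Then $\E\ip{B_J,\bs}\ge3w/4$.
\end{lemma}

\begin{proof}
Put $\corr_B(p)=\E_p\ip{B_J,\bs}/w$. Since $UY_p=\sqrt m\,\E_p[e_J\bs^\top]$, we have $\ip{B,UY_p}=w\sqrt m\,\corr_B(p)$. As $\norm B=\sqrt{mw}$, Cauchy--Schwarz shows that for $x\ge0$,
\begin{equation}\label{eq:tie}
g(\ell(p,D_B))\le x\quad\Longrightarrow\quad|V_B(p)-\kappa\corr_B(p)|\le\frac\kappa{100}+4x.
\end{equation}

Define $p^*$ as follows. Choose $J$ uniformly and set $\bs=B_J$. Choose each $\bt_i$ with mean $\clip(\kappa(UB)_{Ji})$, where $\clip$ truncates to $[-1,1]$. Then $\corr_B(p^*)=1$ and
\[
X_{p^*}-\kappa UY_{p^*}=\frac1{\sqrt m}\,U\big(\clip(\kappa UB)-\kappa UB\big).
\]
Each entry of $UB$ is a normalized sum of independent signs, so its fourth moment is at most $3$. Also $|x-\clip(x)|\le x^2/4$. The displayed matrix therefore has expected squared norm at most $3\kappa^4w/16$. By Markov's inequality, $p^*$ violates the constraint with probability at most $3\cdot10^4\kappa^2/16<0.01$.

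With probability at least $0.99\cdot0.9=0.891$, the lottery $p^*$ satisfies the constraint and the algorithm returns an $\alpha$-solution $p$. In that case, \eqref{eq:zeta} and two uses of~\eqref{eq:tie} give
\[
\corr_B(p)\ge1-0.02-(\zeta+4\alpha)/\kappa\ge0.97.
\]
Otherwise $\corr_B(p)\ge-1$. Hence $\E\corr_B(p)\ge0.891\cdot0.97-0.109>3/4$.
\end{proof}

\begin{prop}\label{prop:one}
Let $k\le1/\eps$ and $\delta\le\eps/(100K)$. If an $\alpha$-accurate algorithm for Instance I has an $(\eps,\delta)$-differentially private one-draw release, then $\max(\alpha,\zeta)>10^{-6}$.
\end{prop}

\begin{proof}
Let $Z_{ji}=\bs_i\mathbf 1[J=j]$, so that $\sum_{j,i}|Z_{ji}|=w$. Summing Lemma~\ref{lem:bit} over all $(j,i)$ gives
\[
\E\ip{B_J,\bs}/w\le0.463+2mk\delta\le0.483.
\]
Now apply Lemma~\ref{lem:decode}.
\end{proof}

\subsection{$R$-Draw Lower Bound}

Assume that $2m\le K$. In \textbf{Instance II}, a decision is a pair $(J,\bt)$. We use $m$ losses to hold the entries of $We_J$, mapped to $[0,1]$ as before. The constraint is
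\[
g=\tfrac12\big(\norm{\E_pWe_J}-1\big),
\]
which is convex and $1$-Lipschitz in the losses. If $\omega$ is the law of $J$, then $\norm{\E_pWe_J}=\sqrt m\norm\omega$. So a uniform $J$ satisfies the constraint, and every dataset is feasible.

\begin{prop}\label{prop:many}
Let $k\le1/\eps$, $\delta\le\eps/(100K)$, and $m\le\max(1,R/2500)$. If an $\alpha$-accurate algorithm for Instance II has an $(\eps,\delta)$-differentially private $R$-draw release, then $\max(\alpha,\zeta)>10^{-6}$.
\end{prop}

\begin{proof}
Suppose that $\alpha,\zeta\le10^{-6}$. Let $\hat X$ be the average of $We_J\bt^\top$ over the $R$ draws. Let $Z$ be the projection of $\hat X$ onto the ball of radius $(1+2\alpha)\sqrt w$ about $0$. The entries of $Z$ lie in $[-1,1]$, and $\sum_{j,i}|Z_{ji}|\le(1+2\alpha)w\sqrt m$. Put $Q=\ip{B,Z}/(w\sqrt m)$. Then $|Q|\le1+2\alpha$, and Lemma~\ref{lem:bit} gives
\begin{equation}\label{eq:Q}
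\E Q\le0.463(1+2\alpha)+2\sqrt m\,k\delta<0.49.
\end{equation}

Let $p^*$ choose $J$ uniformly and let $\bt_i$ be a sign of $(UB)_{Ji}$. This lottery satisfies the constraint, and $V_B(p^*)=\frac1{mw}\sum_{j,i}|(UB)_{ji}|$. By the sharp Khintchine inequality~\cite{Szarek}, a linear combination of independent signs with variance $1$ has expected absolute value at least $1/\sqrt2$. Hence $\E V_B(p^*)\ge1/\sqrt2$.

Condition on $B$ and on an $\alpha$-solution $p$. Row $j$ of $\E_p[e_J\bt^\top]$ has norm at most $\omega_j\sqrt w$, so
\[
\norm{X_p}\le\sqrt{mw}\,\norm\omega\le(1+2\alpha)\sqrt w .
\]
Projection thus cannot increase the distance to $X_p$, and $\E\norm{Z-X_p}^2\le\E\norm{\hat X-X_p}^2\le mw/R$. It follows that $\E[Q\mid B,p]\ge V_B(p)-\sqrt{m/R}$. If $m=1$, then $Z=\hat X$ and $\E[Q\mid B,p]=V_B(p)$. In both cases, \eqref{eq:zeta} gives
\[
\E[Q\mid B,p]\ge V_B(p^*)-\zeta-0.02.
\]
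For every $B$ the algorithm succeeds with probability at least $0.9$. Therefore
\[
\E Q\ge0.9\,(1/\sqrt2-\zeta-0.02)-0.1\,(1+2\alpha)>0.51,
\]
which contradicts~\eqref{eq:Q}.
\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Each proposition gives $\alpha=\Omega(\min\{1,kw\sqrt{Km}/n\})$. Start from $k=\lfloor1/\eps\rfloor\ge1/(2\eps)$ and the following values.
\begin{enumerate}
\item For Instance II, let $w=\lfloor d/2\rfloor$, and let $m$ be the largest power of two that is at most $\max\{1,\min(R,K)/2500\}$. Then $kw\sqrt{Km}=\Omega(d\sqrt{K\min(R,K)}/\eps)$.
\item For Instance I, which we use only when $K\ge d$, let $w=\lfloor d/4\rfloor$, and let $m$ be the largest power of two that is at most $K/d$. Then $4mw\le K$ and $kw\sqrt{Km}=\Omega(K\sqrt d/\eps)$.
\end{enumerate}
Both instances have at most $K2^{d/2}\le2^d$ decisions.

If $kmw>n$, repeatedly halve one of $k,m,w$ that exceeds $1$, rounding up, until $kmw\le n$. This preserves the other requirements and ends with $kmw>n/2$. Then $kw\sqrt{Km}/n\ge\frac12\sqrt{K/m}\ge\frac12$, so $\alpha=\Omega(1)$.

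A private $R$-draw release gives a private one-draw release, so both propositions apply. Take the instance with the larger bound. When $K<d$, the bound of Instance II already dominates $K\sqrt d/\eps$. Finally, privacy was used only in Lemma~\ref{lem:bit}, which changes only the signs in the rows.
\end{proof}

For $m=1$ the constraint of Instance II is vacuous. This recovers the baseline $\Omega(\sqrt Kd/(\eps\alpha))$ for linear optimization, which the exponential mechanism attains.

\subsection{Helper Lemma}

\begin{lemma}\label{lem:bit}
Let $k\le1/\eps$, and let $Z\in[-1,1]$ be a function of the output of an $(\eps,\delta)$-differentially private mechanism run on $D_B$. Then for every $(j,i)$,
\[
\E[B_{ji}Z]\le0.463\,\E|Z|+2k\delta .
\]
\end{lemma}

\begin{proof}
Let $x$ and $y$ be the expectations of the positive and negative parts of $B_{ji}Z$. Flipping $B_{ji}$ changes $k$ rows and preserves the law of $B$. Integrating Lemma~\ref{lem:facts}(2) over level sets and averaging over $B$ gives $x\le ey+3k\delta$. This rearranges to
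\[
x-y\le\frac{e-1}{e+1}\,(x+y)+\frac{6k\delta}{e+1}.\qedhere
\]
\end{proof}

\section{Bounded Divergence Draws}

Following the bounded divergence optimizers of~\cite{Alabi}, we call an algorithm \emph{$\KL$-bounded} if its one-draw laws $P,Q$ on neighbors always satisfy $\KL(P\Vert Q)\le1$. We define \emph{$D_\phi$-bounded} in the same way.

\begin{theorem}\label{thm:div}
Let $\alpha\in(0,1]$, $\phi>1$, and $L=\big\lceil8+\frac{8\phi}{\phi-1}\ln(10K)\big\rceil$.
\begin{enumerate}
\item Every instance has an $\alpha$-accurate $\KL$-bounded algorithm if
$n\ge C\sqrt K\,(d+\ln(eK/\alpha))/\alpha$.
\item Every instance has an $\alpha$-accurate $D_\phi$-bounded algorithm if
\[
n\ge C\phi\sqrt K\,\big(\sqrt{d(K+d)}\,\ln(eK)+\ln(1/\alpha)\big)/\alpha .
\]
\item If $4L\le d\le K$, then for every $n$ there is an instance on which every $\alpha$-accurate $D_\phi$-bounded algorithm has $\alpha=\Omega(\min\{1,K\sqrt d/(Ln)\})$.
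\end{enumerate}
\end{theorem}

\begin{proof}
For the first two parts, run Algorithm~\ref{alg:main} with $\eps=1$. It is accurate by Lemmas~\ref{lem:level} and~\ref{lem:acc}. The choice of $T$ contributes at most $1/2$ to the divergence, so it suffices to bound the divergence by $1/2$ for fixed $T$.

\emph{Part 1.} Take $\eta=\infty$. For two neighbors, let $a,a'$ be the loss vectors, $\theta,\theta'$ the minimizers, and $p,p'$ the lotteries. Add the two optimality conditions~\eqref{eq:stein}, each taken at the other minimizer. Since the subdifferential of $\psi$ is monotone,
\[
\ip{\theta-\theta',\,a(p)-a'(p')}\le-\norm{\theta-\theta'}^2/\rho^2.
\]
Let $\Gamma=\KL(p\Vert p')+\KL(p'\Vert p)$. The normalizing constants cancel in this sum, so
\begin{align*}
\Gamma&=\ip{\theta-\theta',\,a(p)-a(p')}+\sum_c(p(c)-p'(c))\ip{\theta',a_c-a'_c}\\
&\le\Delta\norm{\theta-\theta'}-\norm{\theta-\theta'}^2/\rho^2+\sigma\norm{p-p'}_1\ \le\ \sigma^2/4+\sigma\sqrt\Gamma .
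\end{align*}
The last step uses Pinsker's inequality. Hence $\Gamma\le2\sigma^2$. Since $\sigma\le8d\sqrt K/(\alpha n)$, this is at most $1/2$.

\emph{Part 2.} Take $\eta=\max(1,K/d)$, and apply Proposition~\ref{prop:renyi} at order $\max(\phi,2)$.

\emph{Part 3.} We modify Instance I so that each row holds $L$ signs. Let $w=Lw'$, and split $[w]$ into $w'$ segments of length $L$. For each $j\in[m]$ and each segment $I$, the dataset $D_B$ has one row $(j,I,(B_{ji})_{i\in I})$, with payoff $\frac1L\sum_{i\in I}B_{ji}W_{jJ}\bt_i$. This needs $mw'\le n$. Now~\eqref{eq:obj} holds with $k=1/L$, and so do~\eqref{eq:zeta} and Lemma~\ref{lem:decode}.

Let $E_{j,I}$ be the event that $J=j$ and $\sum_{i\in I}B_{ji}\bs_i\ge L/2$. Suppose that we resample the signs in row $(j,I)$ before running the algorithm. The output is then independent of the original signs in that row, so the event has probability at most $e^{-L/8}$ by Hoeffding's inequality. By Lemma~\ref{lem:facts}(4) and Jensen's inequality, its probability on $D_B$ is at most
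\[
\big(e^{1-L/8}\big)^{1-1/\phi}\le\frac1{10K}.
\]
Summing over $j$ and averaging over $I$ gives $\E\ip{B_J,\bs}/w\le1/2+1/10<3/4$. By Lemma~\ref{lem:decode},
\[
\alpha=\Omega\big(\min\{1,w'\sqrt{Km}/n\}\big).
\]
Take $w'=\lfloor d/(4L)\rfloor\ge1$, and let $m$ be the largest power of two that is at most $K/d$. Then $4mw\le K$, and there are at most $2^d$ decisions because $d\ge4L\ge2\log_2K$. If $mw'>n$, halve $m$ and $w'$ as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

Up to logarithmic factors, releasing $R\le K$ draws from a fair lottery costs $\sqrt{R+K/d}$ times as much data as one private linear optimization. Keeping the lottery secret therefore removes the overhead of a single draw when $K\le d$, but not when $K\gg d$. The remaining overhead is present under approximate and R\'enyi differential privacy, and absent under a Kullback--Leibler bound.

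Two questions remain. For pure privacy with $K>d$, we place the one-draw overhead only between $\sqrt{K/d}$ and $K/d$. We also do not know whether our rates can be reached with polynomially many calls to a linear optimizer.

\end{document}
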